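# The complexity of searching for the most significant dependency rules with Fisher's exact test when attribute frequencies are bounded

Claude

*Autonomous unpublished manuscript*

**Abstract** A basic task in data mining is to find the most significant dependency rules X → A and X → ¬A, where any attribute can be the consequent. The task has been considered at least as hard as the NP-hard search with a fixed consequent. In this paper, we show that a free consequent can make the search much easier. We score rules by −ln p, where p comes from Fisher's exact test, and assume that each of the k attributes occurs on at most a fraction β < 1 of the n rows. If all frequencies are equal and at most one half, the best non-redundant rule has O(log² n) attributes, and the Kingfisher algorithm finds it in quasi-polynomial time. The order of the exponent is optimal under the randomized Exponential Time Hypothesis. For unequal frequencies and fixed β, rules of length O(log² n) approximate the best score within an explicit constant ρ(β), with ρ(1/2) ≈ 1.953. Achieving any smaller constant is NP-hard. On the same class of data, the best χ²-value is NP-hard to approximate even within n^{1/4−ε}. Thus, the exact test is provably easier to optimize approximately than its usual substitute, unless NP has quasi-polynomial algorithms.

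**Keywords** Dependency rule · Fisher's exact test · χ²-measure · Kingfisher algorithm · Rule length · Approximation threshold

## 1 Introduction

Empirical scientists often want to know which combinations of factors go together with the presence or absence of another factor. In an exploratory study, the target factor is not known in advance. A geneticist, for example, may ask for the most significant dependencies among thousands of alleles and symptoms, without limiting their frequency or complexity.

Hämäläinen [9] formalized this task as a search for the best non-redundant dependency rules and solved it with the Kingfisher algorithm. The worst-case time bound was exponential. This seemed unavoidable, because the search is NP-hard already with a fixed consequent [13]. Still, Kingfisher was fast in practice. It was also much faster with Fisher's exact test than with the χ²-measure, although the latter is normally chosen to save computation.

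These observations raise two questions. How hard is the general search problem? Is the advantage of Fisher's test a property of one algorithm or of the problem itself?

In this paper, we answer both questions for data where no attribute occurs on more than a fraction β < 1 of the rows. The main idea is to compare rules that have *different* consequents. The antecedent of a long non-redundant rule always contains an almost exact rule. This inner rule is short, and it covers more rows than the long one. Under Fisher's test, it beats the long rule unless the long rule has a rarer consequent. Even then, either the inner rule or a short generalization of the long rule comes within a constant factor.

Table 1 summarizes the results. Here n is the number of rows, k is the number of attributes, β and ε > 0 are fixed, and the approximation factors for Fisher's test refer to −ln p.

**Table 1** Complexity of finding the best rule. Polynomial factors are omitted from the times

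| Frequencies | Measure and consequent | Algorithm | Lower bound |
|---|---|---|---|
| All equal to 1/2 | Fisher, free | Exact in time k^{O(log² n)} | No exact algorithm in time n^{o(log² n)}, even for k ≤ n (randomized ETH) |
| All equal to 1/2 | Fisher, fixed | – | Every constant factor is NP-hard |
| At most β | Fisher, free | Factor ρ(β) in time k^{O(log² n)} | Factor ρ(β) − ε is NP-hard |
| At most β | χ², free | – | Factor n^{1/4−ε} is NP-hard |

If the best score is at least a fixed constant times n, factor ρ(β) + ε is achieved in polynomial time. Without such a condition, polynomial time does not suffice even for factor n^{1−ε}, unless W[1] has randomized fixed-parameter algorithms.

Section 2 defines the problem, and Sect. 3 reviews earlier work. In Sect. 4, we prove the bounds that relate long rules to short ones. They are turned into search guarantees in Sect. 5. The hardness results are stated in Sect. 6 and proved in Appendix A. Section 7 concludes the paper.

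## 2 Problem statement

In this section, we define the rules, the measures and the search problems. The notation mostly follows [9].

### 2.1 Dependency rules

A data set consists of n rows over k ≥ 2 binary attributes. A row satisfies an attribute set X if all attributes of X have value 1 on it. The number of such rows is m(X), and P(X) = m(X)/n.

**Definition 1** (*Rule*) A rule is an expression X → C, where X is a non-empty attribute set and C is A or ¬A for an attribute A ∉ X. Its *length* is |X|, its *support* is m(XC), and its number of *exceptions* is m(X) − m(XC). The rule is *negative* if C = ¬A, and *exact* if it has no exceptions.

All such expressions count as rules. Those that express no positive dependence between X and C simply receive poor p-values.

**Definition 2** (*Bounded data*) Let 1/n ≤ β < 1. A data set is *β-bounded* if P(A) ≤ β for every attribute A.

The condition concerns only single attributes. It does not restrict their joint distribution, and it sets no minimum frequency. If numerical variables are discretized into q ≥ 2 bins of equal size, all attributes have frequency exactly 1/q.

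### 2.2 Statistical significance measures

Let us draw rows at random without replacement, and let H_t be the number of rows satisfying C among the first t draws. The p-value of Fisher's exact test and the corresponding *score* are

$$p_F(X\to C)=\Pr[H_{m(X)}\ge m(XC)],\qquad S(X\to C)=-\ln p_F(X\to C).$$

The χ²-measure is

$$\chi^2(X\to C)=\frac{n\,(P(XC)-P(X)P(C))^2}{P(X)(1-P(X))P(C)(1-P(C))},$$

with value 0 when the denominator vanishes. It has the same value for C = A and C = ¬A.

We write h for the binary entropy function and KL(x‖y) for the Kullback–Leibler divergence between Bernoulli distributions with means x and y. Both use natural logarithms.

### 2.3 Redundant rules

**Definition 3** (*Redundancy*) Rule X → C is *redundant* if S(Y → C) ≥ S(X → C) for some non-empty Y ⊊ X.

**Definition 4** (*Free set* [3]) Set X is *free* if m(Y) > m(X) for all Y ⊊ X.

Subsets of a free set are free. Hence, if X is free and Z ⊆ X, then

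$$m(Z)\ge m(X)+|X|-|Z|.\tag{1}$$

In β-bounded data, the antecedent of a non-redundant rule is free. Every rule has a non-redundant generalization, possibly itself, whose score is at least as large.

### 2.4 Search problem

The *optimization problem* is to find the K best non-redundant rules. We denote the best score of any rule by S\*, and the best score among rules of length at most l by S_l. The *approximation problem* with factor c is to find a rule whose score is at least S\*/c. Our inapproximability results hold even if only the value of the optimum has to be estimated.

## 3 Related research

Most complexity results concern a fixed consequent. Morishita and Sese [13] proved that maximizing χ² is NP-hard and gave bounds for a branch-and-bound search. Mandros et al. [12] proved NP-hardness for a bias-corrected information measure with a fixed target. In learning theory, Feldman et al. [6,7] showed that conjunctions which predict a given label almost perfectly are hard to detect. We use the result of [7] in our reductions.

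Angiulli et al. [1] allowed any consequent and proved NP-completeness results for support and several related indices. However, their problems require the rule to have at least a given size, so a short rule cannot replace a long one. Our reduction for χ² encodes a graph in the same way as theirs.

General dependency rules are searched for by the algorithm of Webb and Zhang [16] and by Kingfisher [9]. Both bound the value that the specializations of a rule can achieve and compare it with the Kth best value found so far. Such bounds are known for a wide class of measures [10]. The analysis in [9] limits the search depth only by the transaction length and does not quantify the effect of pruning.

Length bounds are known in other settings. Calders and Goethals [4] showed, by a halving argument, that non-derivable itemsets have logarithmic size. Tian [15] bounded the search depth for Bayesian networks by means of the MDL penalty. Boulicaut et al. [3] used almost exact rules inside itemsets to condense frequency information. Our Lemma 2 combines almost exact rules with a geometric decay argument of the first kind. Fisher's test has no length penalty, and these earlier results do not compare the significance of long and short rules.

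We know of no earlier quasi-polynomial algorithm, exact or with a constant factor, for the classes of data studied here. Nor do we know of an earlier separation between the approximability of the two measures.

## 4 Bounding long rules by short rules

In this section, we first bound the score of a rule by the score of an exact rule. Then we give two ways to replace a long rule by a short one. The data is assumed to be β-bounded.

### 4.1 Basic bounds

For an integer s and a real μ with 0 ≤ s ≤ μ ≤ n, let

$$\Lambda(s,\mu)=\sum_{i=0}^{s-1}\ln\frac{n-i}{\mu-i}.$$

When μ = m(C), the probability that s specified draws all satisfy C is e^{−Λ(s,μ)}. Thus, Λ(s,μ) is the score of an exact rule with support s. The function is non-decreasing in s and non-increasing in μ, and each term is at least ln(n/μ).

**Lemma 1** *If rule X → C has support s and d exceptions, then*

$$\Lambda(s,m(C))-\ln\binom{s+d}{d}\;\le\;S(X\to C)\;\le\;\Lambda(s,m(C))\;\le\;\ln\binom ns .$$

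*Proof* The event H_{s+d} ≥ s is the union, over all sets of s draws among the first s + d, of the events that those draws all satisfy C. This gives the first two inequalities. The last follows from Λ(s, m(C)) ≤ Λ(s, s). □

The middle inequality is the bound *lb3* of [9].

### 4.2 The exchange principle

Let

$$L=2+\left\lceil \log_2 n\cdot\log_{1/\beta}n\right\rceil .$$

The next lemma shows that a free set of L attributes always contains a good rule.

**Lemma 2** (*Exchange*) *If Z is free and |Z| = L, there is a rule Y → B with Y ∪ {B} ⊆ Z and*

$$S(Y\to B)>\Lambda(m(Z),\beta n).$$

*Proof* Let Z = {B₁, …, B_L}, m_j = m(B₁…B_j) and e_j = m_j − m(Z). Rule B₁…B_j → B_{j+1} has support m(Z) + e_{j+1} and e_j − e_{j+1} exceptions. By Lemma 1 and the bound $\binom{m_j}{d}\le n^d$, its score is at least

$$\Lambda(m(Z),\beta n)+e_{j+1}\ln(1/\beta)-(e_j-e_{j+1})\ln n .$$

Suppose that none of these rules has the required score. Then e_j ≥ (1+θ)e_{j+1} for all j < L, where θ = ln(1/β)/ln n ∈ (0,1]. Because Z is free, e_{L−1} ≥ 1. Therefore,

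$$n>e_1\ge(1+\theta)^{L-2}\ge 2^{\theta(L-2)}\ge n,$$

which is a contradiction. □

For the optimization problem, we need K such rules.

**Lemma 3** *Let μ = max_A m(A) satisfy 1 ≤ μ ≤ n/2, and let β = μ/n. For a consequent C, let Δ(C) = max{0, μ − m(C)}. Suppose that W is free and*

$$|W|\ge L+\max\{K-1,\Delta(C)\}.$$

*Let s = min{m(W), m(C)}. Then there are K non-redundant rules with score greater than Λ(s, m(C)). Each uses at most L attributes, all from W, and no two use the same attribute set.*

*Proof* Write Δ = Δ(C). By (1), every Z ⊆ W of size L has m(Z) ≥ s + Δ. We claim that Λ(m(Z), μ) ≥ Λ(s, m(C)). If Δ = 0, this follows from monotonicity. Otherwise m(C) = μ − Δ, and

$$\Lambda(s+\Delta,\mu)-\Lambda(s,\mu-\Delta)=\sum_{i=0}^{\Delta-1}\ln\frac{n-s-i}{\mu-i}\ge0,$$

because s + μ ≤ n.

Now choose any L attributes of W, apply Lemma 2, and replace the resulting rule by a non-redundant generalization that is at least as good. Remove its consequent from the available attributes and repeat. This can be done K times. No later rule contains the consequent of an earlier one, so the attribute sets differ. □

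### 4.3 Truncating a rule

If the consequent of a long rule is rare, the rule of Lemma 2 may be weaker than the long rule. In that case, we also consider dropping attributes from the antecedent.

For u > 1, let w(u) = (u−1)^{u−1}/u^u, and let w(1) = 1. Differentiation shows that

$$x^{1-1/u}-x\le w(u)\qquad(0<x\le1),\tag{2}$$

with equality at x = (1 − 1/u)^u when u > 1. We define

$$\rho(\beta)=\min_{u\ge1}\;u\left(1+\frac{\ln(1+w(u))}{\ln(1/\beta)}\right).\tag{3}$$

The choice u = 1 gives ρ(β) ≤ 1 + 1/log₂(1/β). Thus, ρ(1/2) ≤ 2, ρ(0.1) < 1.31 and ρ(0.01) < 1.16. Numerically, ρ(1/2) ≈ 1.953.

**Lemma 4** (*Truncation*) *Let u attain the minimum in (3). For every rule X → C and every non-empty Z ⊆ X,*

$$S(X\to C)\le u\,S(Z\to C)+(\rho(\beta)-u)\,\Lambda(m(Z),\beta n).$$

*Proof* We use an exponential moment bound, with weights adapted to sampling without replacement. Let s = m(XC), μ = m(C), m = m(Z) and w = w(u). Put π_i = (μ−i)/(n−i) and z_t = n/(n−t), and define

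$$U_t=\prod_{0\le i<\min\{H_t,\,s\}}\pi_i^{-1/u}.$$

Suppose that H_t = i < s. The next row satisfies C with probability (μ−i)/(n−t) ≤ z_t π_i. By (2) and Bernoulli's inequality, the conditional expectation of U_{t+1}/U_t is at most

$$1+z_t\left(\pi_i^{1-1/u}-\pi_i\right)\le 1+z_tw\le(1+w)^{z_t}.$$

The final bound also holds when H_t ≥ s, because then U_{t+1} = U_t. Hence ln E[U_m] ≤ ln(1+w) Σ_{t<m} z_t.

Bernoulli's inequality also gives

$$\frac{\beta n-t}{n-t}=1-(1-\beta)z_t\le\beta^{z_t},$$

so that Σ_{t<m} z_t ≤ Λ(m, βn)/ln(1/β).

Since m(ZC) ≥ s, we have p_F(Z → C) ≤ Pr[H_m ≥ s]. On this event, U_m = e^{Λ(s,μ)/u}. By Markov's inequality,

$$S(Z\to C)\ge\frac{\Lambda(s,\mu)}{u}-\frac{\ln(1+w)}{\ln(1/\beta)}\,\Lambda(m,\beta n).$$

Finally, S(X → C) ≤ Λ(s, μ) by Lemma 1. □

The two bounds complement each other. Lemma 4 limits the loss from truncation by Λ(m(Z), βn), and Lemma 2 provides a short rule whose score exceeds this same quantity.

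## 5 Algorithms

In this section, we apply the bounds first to the exact search and then to the approximate search.

### 5.1 Time complexity of Kingfisher

We recall the relevant properties of Kingfisher [9, Sects. 4–5]. It generates attribute sets V level by level and keeps a list of possible consequents for each. Once it has found K rules, it uses the Kth best score as a threshold. It discards a non-redundant rule only if the rule falls below the current threshold.

Let C be A or ¬A, and let W = V ∖ {A}. Consequent C becomes impossible for V in at least the following cases:

(a) W is not free. This is pruning by minimality, done either in V or in its parent W.

(b) The applicable bound *lb1*, *lb2* or *lb3*, expressed as a score, is below the threshold. This score is at most Λ(min{m(W), m(C)}, m(C)).

A set with no possible consequents is deleted.

**Theorem 1** *Let μ = max_A m(A) satisfy 1 ≤ μ ≤ n/2. Let β = μ/n, Δ = μ − min_A m(A) and D = L + max{K − 1, Δ}.*

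(i) *Each of the K best non-redundant rules has length less than D.*

(ii) *Each negative rule among them has length less than L + K − 1, regardless of Δ.*

(iii) *With measure p_F, Kingfisher stops by level D + 1. Its running time is at most k^{D+1}(nkK)^{O(1)}.*

*Proof* Let X → C be non-redundant with |X| ≥ L + max{K − 1, Δ(C)}. By Lemma 1 and Lemma 3 with W = X, there are K strictly better non-redundant rules. This proves (i), because Δ(C) ≤ Δ. It also proves (ii), because m(¬A) ≥ n/2 ≥ μ gives Δ(¬A) = 0.

For (iii), consider a set V on level D + 1 and any consequent C. The corresponding set W has at least D attributes. If W is not free, case (a) applies. Otherwise, Lemma 3 gives K rules that belong to levels at most L. Either all of them were accepted, or one of them fell below the threshold. In both cases, the threshold is now at least the smallest of their scores, and case (b) applies.

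Thus, all sets on level D + 1 are deleted. At most k^{D+1} non-empty sets are generated, and each takes polynomial time. □

Since β ≤ 1/2, we have L ≤ 2 + ⌈log₂² n⌉. The search is therefore quasi-polynomial whenever K and Δ are polylogarithmic in n. In particular, finding the best rule in data with equal frequencies of at most one half is not NP-hard, unless NP has quasi-polynomial algorithms.

Rules with arbitrarily many negations in the antecedent were posed as a challenge in [9]. If all frequencies equal 1/2, part (i) holds for them too, with Δ = 0. We add the negations as new attributes and admit only rules in which no original attribute occurs twice. The better rules of Lemma 3 lie inside the antecedent X, so they are admissible. Enumerating all rules of length less than D then solves the problem.

### 5.2 Approximate search

When the frequencies differ widely, we simply search all rules up to a length l. This takes time k^{l+1}(nk)^{O(1)}.

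**Theorem 2** *The following hold in every β-bounded data set.*

(i) *S_L ≥ S\*/ρ(β).*

(ii) *For every ε > 0, there is a constant c, depending only on β and ε, such that S_l ≥ S\*/(ρ(β)+ε) whenever S\* > 0 and l ≥ c ln(2n/S\*).*

(iii) *Let 0 < p₀ < 1. If some rule has p_F ≤ p₀, then so does some rule of length at most L + log_{1/β}(1/p₀).*

*Proof* Write ρ = ρ(β), and let X → C be a non-redundant rule with score S\*.

(i) If |X| ≤ L, there is nothing to prove. Otherwise, take Z ⊆ X of size L. It is free, so Lemma 2 gives Λ(m(Z), βn) < S_L. By Lemma 4,

$$S^*\le uS_L+(\rho-u)S_L=\rho S_L.$$

(ii) Choose η ∈ (0, 1/2) such that

$$\frac{h(\eta)}{(1-\eta)\ln(1/\beta)}\le\frac{\varepsilon}{\rho+\varepsilon}.$$

Let J = ⌈(2/η) ln(2n/S\*)⌉. Lemma 1 gives S\* ≤ n ln 2, so ln(2n/S\*) > 1. It therefore suffices to prove the claim for l = J + 1, and we may assume that |X| > l.

Let x = P(XC). By Lemma 1, S\* ≤ nx ln(e/x) ≤ 2n√x. Hence m(X) ≥ n(S\*/2n)² ≥ ne^{−ηJ}.

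Order the attributes of X as B₁, B₂, …, and let m_j = m(B₁…B_j). Some j ≤ J satisfies m_{j+1} ≥ (1−η)m_j, because otherwise m(X) < ne^{−ηJ}. For this j, Lemma 1 gives

$$S_l\ge S(B_1\ldots B_j\to B_{j+1})\ge\Lambda(m_{j+1},\beta n)-m_jh(\eta)\ge\frac{\rho}{\rho+\varepsilon}\,\Lambda(m_{j+1},\beta n).$$

Lemma 4 with Z = {B₁, …, B_{j+1}} now yields S\* ≤ (ρ+ε)S_l.

(iii) Take a shortest rule with p_F ≤ p₀. Its antecedent is free. If its length exceeds the stated bound, then by (1) any L of its antecedent attributes form a set Z with m(Z) > log_{1/β}(1/p₀). Lemma 2 gives a shorter rule with score greater than m(Z) ln(1/β) > ln(1/p₀), which is a contradiction. □

For example, suppose that no attribute occurs on more than half of the rows, and that the best rule has p-value p. Then some rule of length O(log² n) has p-value at most √p. Part (ii) shows that a constant length suffices for factor ρ(β) + ε when S\* is at least a fixed constant times n. We note that the short rule may have a different consequent from the optimal rule.

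## 6 Limits of the search

In this section, we state in what sense the guarantees are optimal. The first result shows that (3) is the exact approximation threshold and that the free consequent is essential.

**Theorem 3**

(i) *For every fixed β ∈ (0,1) and ε ∈ (0, ρ(β) − 1), there is a constant τ > 0 such that it is NP-hard to distinguish β-bounded data sets with S\* ≤ τn from those with S\* > (ρ(β) − ε)τn.*

(ii) *If the consequent is fixed, the best score is NP-hard to approximate within any constant factor, even when all attributes have frequency 1/2.*

By Theorem 2(ii), the problem in (i) is solvable in polynomial time when ρ(β) − ε is replaced by ρ(β) + ε. Part (ii) is an easy consequence of [7], and we include it for comparison with Theorem 1.

The choice of the measure is also essential.

**Theorem 4** *For every fixed β ∈ (0,1) and ε ∈ (0, 1/4), it is NP-hard to approximate the largest χ²-value of a rule in β-bounded data within factor n^{1/4−ε}.*

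The last two results concern the running time. The randomized Exponential Time Hypothesis (ETH, cf. [11]) implies that no bounded-error algorithm solves 3-SAT with v variables in time 2^{o(v)}.

**Theorem 5** *Consider data sets with k ≤ n in which all attributes have frequency 1/2. For infinitely many n, there is such a data set where every rule with score S\* has length Ω(log² n). Under the randomized ETH, no algorithm finds a rule with score S\* in all such data sets in time n^{o(log² n)}.*

Thus, for K = 1, Kingfisher is optimal on this class up to a constant factor in the exponent, provided that the hypothesis holds.

**Theorem 6** *Let ε ∈ (0,1). Unless W[1] has randomized fixed-parameter algorithms, no polynomial-time algorithm approximates S\* within factor n^{1−ε}, even when all attributes have frequency 1/2.*

## 7 Conclusions and future research

When any attribute can be the consequent, a long rule has to compete with the rules inside its own antecedent. We have shown that this competition governs the complexity of the search under Fisher's exact test. With equal frequencies of at most one half, it makes Kingfisher quasi-polynomial for small K. With frequencies bounded by β, it gives the sharp approximation threshold ρ(β). The χ²-measure admits no comparable approximation unless NP has quasi-polynomial algorithms, which gives a worst-case counterpart to the experimental findings of [9].

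The results have clear limits. They weaken as β approaches 1, so they say little about dense data with nearly constant attributes. The bound L is also far above the depths seen in practice: for n = 10⁵ and β = 1/2, it is 278. In addition, Theorem 2 concerns only the best rule. A natural next problem is to determine how well the whole list of the K best rules can be approximated when the frequencies differ. Another is to find the exact approximation exponent for the χ²-measure.

## Appendix A: Proofs for the hardness results

### A.1 Auxiliary results

Let I(X;C) be the mutual information between the truth values of X and C on a random row.

**Lemma 5** *Every rule satisfies S(X → C) ≤ nI(X;C) + 2 ln(n+1). If P(XC) ≥ P(X)P(C), then also S(X → C) ≥ nI(X;C) − 2 ln(n+1).*

*Proof* We use the standard bounds $e^{Nh(j/N)}/(N+1)\le\binom Nj\le e^{Nh(j/N)}$ [5]. They show that the hypergeometric probability of a table with mutual information I lies between (n+1)^{−2}e^{−nI} and (n+1)e^{−nI}.

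The value p_F is a sum of at most n + 1 such probabilities, including that of the observed table. With fixed margins, I increases with the support from the point of independence onwards. Both claims follow. □

We also need a theorem of Feldman, Guruswami, Raghavendra and Wu [7, Theorem 1.1], in the gap form established by their reduction. For every constant ξ > 0, given labelled Boolean examples, it is NP-hard to distinguish between two cases: some conjunction of literals agrees with at least a fraction 1 − ξ of the labels, or no halfspace agrees with more than a fraction 1/2 + ξ.

**Lemma 6** *Fix η ∈ (0, 1/2). Consider two data sets on the same attributes, with relative frequencies P₊ and P₋, where every attribute has frequency at least 1 − η in both. It is NP-hard to distinguish between the following cases:*

- *Yes: some set X has P₊(X) − P₋(X) ≥ 1 − η.*
- *No: every set X has |P₊(X) − P₋(X)| ≤ η.*

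*Proof* Take ξ = η/4, add the negated variables as attributes, and split the examples by label. We may assume that the fraction of positive labels is within ξ of 1/2, since otherwise a constant halfspace excludes the second case.

The agreement of X then differs from 1/2 + (P₊(X) − P₋(X))/2 by at most ξ. Both X and its negation are halfspaces, so we obtain the two stated cases.

To raise the frequencies, take ⌈1/η⌉ copies of the instance on disjoint attribute sets. On the rows of each copy, set the attributes of all other copies to 1. Then P_±(X) is an average over the copies, and both cases are preserved. □

### A.2 Proof of Theorem 3

(i) The idea is to place a hard instance in a small block of rows and to fill the other rows with almost independent attributes.

*Parameters.* For u > 1, put w = w(u), α = (1 − 1/u)^u and c = α^{1−1/u}/(1+w). Equality in (2) gives 1 − c = (1−α)/(1+w). Hence α < c < 1, and

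$$\mathrm{KL}(c\|\alpha)=\frac cu\ln\frac1\alpha-\ln(1+w).\tag{4}$$

As u → 1, we have α → 0 and c = uw/(1+w) → 1/2. As u → ∞, both α and c tend to 1/e. Therefore, some u gives KL(c‖α) = ln(1/β). For this u, equations (3) and (4) imply

$$c\ln(1/\alpha)\ge\rho(\beta)\ln(1/\beta).$$

Moreover, α < β, because KL(c‖α) < KL(1‖α) = ln(1/α).

By continuity, we can perturb c and α to rationals and choose a dyadic rational b < β and a small rational y > 0 with the following properties. The numbers α′ = (1−y)α + yc and (1−y)b + y are at most β, and

$$yc\ln(1/\alpha')>(\rho(\beta)-\varepsilon)\,\tau_0,\qquad \tau_0=y\max\{\mathrm{KL}(c\|\alpha),\,\ln(1/b)\}.\tag{5}$$

Fix τ > τ₀ such that the inequality in (5) still holds with τ in place of τ₀. The constant η is chosen last. Let ℓ ≥ 1 be an integer with b^ℓ ≤ η.

*Construction.* Take an instance of Lemma 6. Add ℓ auxiliary attributes and one attribute A. We call all attributes other than A *ordinary*. The rows follow a mixture of two distributions:

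- With probability y, the row belongs to the *block*. Here A = 1 with probability c. The original attributes are drawn from P₊ if A = 1 and from P₋ otherwise. All auxiliary attributes are 1.
- Otherwise, the row belongs to the *background*. Here the ordinary attributes are (ℓ+1)-wise independent, each with mean b. Attribute A is independent of them and has mean α.

For the background, we use the standard polynomial construction. We evaluate a random polynomial of degree at most ℓ at distinct points of a field of characteristic two and size O(k). An attribute is 1 when its value lies in a fixed fraction b of the field.

The mixture can thus be realized exactly by polynomially many rows, and the data is β-bounded. By repeating all rows, we make the term 2 ln(n+1) of Lemma 5 smaller than ηn.

*Yes case.* Let X consist of the good set of Lemma 6 and all auxiliary attributes. The event X differs from the event "block and A = 1" with probability O(η). The latter event has probability yc and implies A, so its mutual information with A is at least yc ln(1/α′). By continuity, (5) and Lemma 5, we get S\* > (ρ(β) − ε)τn when η is small.

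*No case.* Consider any antecedent X and any consequent attribute F. Let T indicate the block. For every q ∈ (0,1),

$$I(X;F)\le I(X,T;F)\le\sum_{x,t}P(X{=}x,T{=}t)\;\mathrm{KL}\big(P(F\mid X{=}x,T{=}t)\,\big\|\,q\big).\tag{6}$$

For fixed q, the right side is a uniformly continuous function of the joint distribution of the three binary variables.

If F = A, take q = α. The joint distribution is within O(η) of one where A is independent of X in both parts, with means c and α. For that distribution, the right side of (6) equals y KL(c‖α).

If F is ordinary, take q = b. In the block, F = 1 with probability at least 1 − η. In the background, F is independent of X if X has at most ℓ ordinary attributes, and otherwise X has probability at most η. The joint distribution is therefore within O(η) of one for which the right side of (6) equals y ln(1/b).

Thus, I(X;F) ≤ τ₀ + o(1) as η → 0, uniformly over all rules and instances. By Lemma 5, S\* ≤ τn for a sufficiently small constant η.

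(ii) Take an instance of Lemma 6, and let A be a fair bit. With probability 1/2, draw the other attributes from P₊ or P₋ according to A. Otherwise, draw them from (P₊ + P₋)/2, independently of A, and complement all of them.

Every attribute now has frequency 1/2, and

$$P(XA)-P(X)P(A)=\big(P_+(X)-P_-(X)\big)/8.$$

In the yes case, some X is positively dependent on A, with I(X;A) above an absolute positive constant. In the no case, I(X;A) → 0 uniformly as η → 0. After repeating the rows, Lemma 5 gives an arbitrarily large constant gap. □

### A.3 Proof of Theorem 4

For every ξ > 0, the independence number ι of an N-vertex graph is NP-hard to approximate within N^{1−ξ} [17]. Given a graph, we create an ordinary attribute B_v for each vertex v, two further ordinary attributes B′ and B″, and an attribute A. The rows are as follows:

- For each vertex v, one row where B_v = 0 and all other attributes are 1.
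- For each edge uv, one row where B_u = B_v = A = 0 and all other attributes are 1.
- For each ordinary attribute, N³ rows where only that attribute is 1.

There are at most N² rows of the first two kinds. Hence n = (1+o(1))N⁴ and m(A) = N, and every ordinary attribute occurs on between N³ and N³ + N² rows. For large N, the data is β-bounded.

All frequencies tend to zero. Therefore, for large N, every rule with consequent attribute F and m(X) > 0 satisfies

$$\chi^2\le 2\left(\frac{n\,m(XF)^2}{m(X)m(F)}+\frac{m(X)m(F)}{n}\right).$$

The second term is O(N²), which is O(n/N). If F is ordinary, then m(XF) ≤ min{m(X), N²}, and the first term is at most n/N.

If F = A, let U = {v : B_v ∉ X}, and let e(U) be the number of edges inside U. Then m(XA) = |U| and m(X) ≥ |U| + e(U). Turán's theorem gives |U|² ≤ ι(|U| + 2e(U)), so the first term is at most 2nι/N.

Conversely, let U be a maximum independent set, and let X = {B′, B″} ∪ {B_v : v ∉ U}. Then m(X) = m(XA) = ι, and χ²(X → A) ≥ (1−o(1))nι/N.

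The largest χ²-value is thus Θ(nι/N). Approximating it within n^{1/4−ε} would approximate ι within O(N^{1−4ε}). □

### A.4 Proof of Theorem 5

We begin with the usual grouping reduction (cf. [14]). Take a 3-CNF formula with t³ variables, where t is large, and divide the variables into t² groups of size t. Create one ordinary attribute for each assignment of each group, and one further attribute A. Thus, k = t²2^t + 1.

Define a family 𝓔 of O(t⁹) attribute sets. For each group, it contains the set of attributes of that group. For each clause, it contains the set of attributes whose assignments satisfy the clause. A *hitting set* meets every member of 𝓔. Every hitting set has at least t² elements, and those with exactly t² elements correspond to the satisfying assignments.

*Construction.* Let M = 2^{6t}, G = (|𝓔|+1)M ≤ 2^{7t}, Q = 2^{11t}, T = 2^{20t}, n = 200T and s = 98T − Q. All random entries below are independent.

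- The *core* has s rows where all attributes are 1.
- The *gadget* has G rows. On M of them, A = 1. For each member of 𝓔, there are M rows where A and all attributes of that member are 0. Every remaining gadget entry is 0 with probability 1/t.
- The *background* has 100T rows where each entry is 1 with probability 1/50.

By Hoeffding's inequality, with probability 1 − o(1), every attribute now occurs on between 100T − 2Q and 100T rows. We add at most 2Qk rows containing a single 1, so that each attribute occurs on exactly 100T rows. Finally, we add all-zero rows until there are n rows.

For a rule X → F with an unnegated consequent, let a and a′ be its supports in the gadget and in the background. Let d be its total number of exceptions. Its total support is s + a + a′. Put E = √(kG). With probability 1 − o(1), the following hold for all such rules:

1. Both a and the number of exceptions in the gadget are within E of their expectations.
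2. 5a′ ≤ d + 12k.

For one rule, property 1 fails with probability at most 4e^{−2k}, by Hoeffding's inequality. For property 2, condition on the number j of background rows satisfying X. The expectation of e^{a′−j/6} is at most exp(j(e−1)/50 − j/6) ≤ 1. Thus a′ ≤ j/6 + 2k, except with probability e^{−2k}. Since j ≤ a′ + d, property 2 follows. A union bound over at most k2^k rules proves the claim.

*Bounding the scores.* Write Λ(x) = Λ(x, n/2). Each attribute occurs on at most 3T rows outside the core. A negative rule therefore has support below s and score at most Λ(s).

For the other rules, d ≤ 3T, and property 2 gives a + a′ ≤ T. Up to s + T, the increments of Λ lie between ln 2 and 5. With σ = s + a + a′, the probability of the observed table is

$$\binom{\sigma+d}{d}e^{-\Lambda(\sigma)}\prod_{j<d}\frac{n/2-j}{n-\sigma-j}\;\ge\; e^{-\Lambda(\sigma)}\left(\frac{s}{2d}\right)^d .$$

Together with property 2, this gives

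$$S(X\to F)\le\Lambda(s+a)+12k-d\ln\frac{s}{2ed},\tag{7}$$

where the last term is 0 if d = 0. For d > 0, the logarithm is at least 1. If also d < 5G, it is at least 5t.

Suppose that F ≠ A, or that X is not a hitting set. Then the expectation of a is at most t times the expected number of exceptions in the gadget. For F ≠ A, this holds on each row separately. For F = A, a missed member of 𝓔 alone produces as many expected exceptions as there are expected supporting rows.

Hence a ≤ td + (t+1)E. If d < 5G, we use this bound in (7). If d ≥ 5G, we use 5a ≤ d. In both cases, the score is at most Λ(s) + O(tE).

Let g = M(1 − 1/t)^{t²} ≥ 2^{4t}. If F = A and X is a hitting set with more than t² elements, then a ≤ (1 − 1/t)g + E, and the score is at most Λ(s+a) + 12k.

*The optimal rules.* Suppose that the formula is satisfiable, and fix a hitting set X₀ of size t². With probability at least 1 − n·50^{−t²}, no background row satisfies X₀. Then X₀ → A is exact, with support at least s + g − E.

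We have k ≤ E ≤ t^{O(1)}2^{3.5t}, so tE = o(g/t). Therefore, X₀ → A is strictly better than every rule bounded above. Every optimal rule is thus of the form X → A, where X is a hitting set of size t² = Ω(log² n).

Such a rule reveals a satisfying assignment, which can be checked. The construction takes time 2^{O(t)}. An algorithm with running time n^{o(log² n)} would therefore solve 3-SAT in randomized time 2^{o(t³)}. □

### A.5 Proof of Theorem 6

Bhattacharyya et al. [2, Theorem 6.1] proved the following for every constant γ ≥ 1. Given a binary linear code and a parameter ℓ, it is W[1]-hard under randomized reductions to distinguish minimum distance at most ℓ from minimum distance greater than γℓ.

Fix an integer γ ≥ 2/ε, and let N be the length of the code. Repeat each coordinate ν = 2⌈(log₂ N)/ℓ⌉ times, so that all codewords have even weight. The k = νN coordinates are the attributes. Let l = γνℓ and n = 2^l. Then N^{2γ} ≤ n ≤ (2^ℓN)^{2γ} and k ≤ n.

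Draw n/2 independent uniform words of the dual code. Use them and their complements as rows. Every attribute has frequency 1/2. Since all codewords have even weight, the complements also belong to the dual code. We recall that a set of coordinates of a uniform dual word consists of independent fair bits, unless it contains the support of a non-zero codeword.

*Small distance.* Let Z be the support of a codeword of minimum weight. Its size is even and at most νℓ. For B ∈ Z, the parity constraint makes rule Z ∖ {B} → B exact. Its support among the drawn words is binomial, with mean at least n2^{−νℓ} = n^{1−1/γ}. Hence S\* ≥ n^{1−ε/2}/2 with probability 1 − o(1).

*Large distance.* Now any l coordinates are independent. Every rule with consequent attribute A and m(X) > 0 satisfies

$$\chi^2\le\frac{2\,(2m(XA)-m(X))^2}{m(X)}\le2m(X).$$

At most one row of each complementary pair satisfies X. If |X| < l, then, given the columns of X, the count m(XA) is binomial with parameters m(X) and 1/2. By Hoeffding's inequality, χ² exceeds 2l³ with probability at most 2e^{−l³/2}.

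If |X| ≥ l, then m(X) ≤ m(X′) for a subset X′ of size l. The count m(X′) is binomial with mean 1, so it reaches l³ with probability at most 1/(l³)!.

There are 2^{O(l²)} events in total. Thus, all rules have χ² ≤ 2l³ with probability 1 − o(1). The standard inequality nI ≤ χ² [8] and Lemma 5 give S\* = O(log³ n).

For large n, the gap between the two cases exceeds n^{1−ε}. The construction takes time (2^ℓN)^{O(1)}. A polynomial-time approximation would therefore give a randomized fixed-parameter algorithm for the distance problem. □
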